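\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{A Short Proof of the Convergence Rates for Inertial Primal Dual Dynamics with Hessian-driven Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Peypouquet proved that an inertial primal dual system with vanishing viscosity $\frac{\alpha}{t}$ and Hessian-driven damping reduces the gap of a bilinear saddle point problem at the rate $\bigO(t^{-2})$, and at the rate $\bigO(t^{-(\alpha-1)})$ under strong convexity. We give a short proof of both rates under the same hypotheses. We split the Hessian-driven damping into a constant friction and a convex remainder. One energy inequality then reduces each rate to the convexity of one explicit function. The same inequality yields their theorems on the heavy ball and affinely constrained systems, and shows that $\alpha-1$ can be replaced by any exponent below $2(\alpha-1)$.
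\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real Hilbert spaces, let $f:\X\to\R$ and $g:\Y\to\R$ be convex, and let $A:\X\to\Y$ be linear and bounded. This paper concerns the saddle point problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}\ \Lag(x,y)=f(x)+\langle Ax,y\rangle-g(y).
\end{equation}
Our aim is to simplify the convergence analysis of the inertial systems that Wang and Peypouquet \cite{WP} introduced to solve it.

\subsection*{Inertial Models for Minimization}

Su, Boyd and Cand\`es \cite{SBC} modeled Nesterov's method \cite{Nesterov} for a convex function $\phi$ by the equation $\ddot x+\frac{\alpha}{t}\dot x+\nabla\phi(x)=0$, and derived the rate $\bigO(t^{-2})$ for $\alpha\ge3$ from an energy function. The damping term $\beta\nabla^2\phi(x)\dot x$ goes back to \cite{AABR}. It was combined with vanishing viscosity in \cite{APR}, and it appears in the high-resolution models of \cite{SDJS}. For strongly convex $\phi$, a well tuned constant viscosity gives an exponential rate; see \cite{WRJ,Siegel} for energy proofs. Inequalities of the type $\dot E+\lambda E\le0$ are used systematically in \cite{CL}, and a passivity approach is developed in \cite{CS}.

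\subsection*{Primal Dual Systems}

For problem \eqref{P}, systems with vanishing viscosity and extrapolated coupling were studied in \cite{ZDC,HF26}, and a heavy ball version in \cite{HF25}. Affine constraints are treated in \cite{BN,HHF}. Systems combining Hessian-driven damping with Tikhonov regularization can be found in \cite{SHL,ZZ}. The system of \cite{WP} is
\begin{equation}\label{AVD}\tag{PD-AVD-H}
\left\{
\begin{aligned}
\ddot x+\tfrac{\alpha}{t}\dot x+\beta_f\nabla^2f(x)\dot x+\left(\gamma+\tfrac rt\right)\nabla_x\Lag(x,y+\theta t\dot y)&=0,\\
\ddot y+\tfrac{\alpha}{t}\dot y+\beta_g\nabla^2g(y)\dot y-\left(\gamma+\tfrac rt\right)\nabla_y\Lag(x+\theta t\dot x,y)&=0,
\end{aligned}
\right.
\end{equation}
for $t\ge t_0>0$. The main result there \cite[Theorems 7 and 12]{WP} says that the primal dual gap is $\bigO(t^{-2})$, and that with the same parameters it is $\bigO(t^{-(\alpha-1)})$ if $f$ and $g$ are strongly convex. The proof first computes the exact derivative of an energy containing two Bregman terms. For the second rate, it then bounds this energy from above and compares the bound with the derivative, term by term. The heavy ball and constrained systems of \cite{WP} each require another derivative computation, and the latter also uses a family of energies indexed by a multiplier.

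\subsection*{Our contribution}

If $H$ is $m$-strongly convex, then $G=H-\frac m2\|\cdot\|^2$ is convex and
\begin{equation}\label{split}
\nabla^2H(s)\dot s=m\dot s+\nabla^2G(s)\dot s.
\end{equation}
Under strong convexity, \eqref{AVD} therefore contains the constant friction of a heavy ball system. We build the energy on $G$ instead of $H$, with the following results.
\begin{itemize}
\item One inequality (Lemma \ref{L:energy}) replaces Lemmas 1, 5, 10, 14 and 18 of \cite{WP}. It is the sum of four one-line estimates.
\item The two rates for \eqref{AVD} are the cases $m=0$ and $m>0$ of this inequality, so the strongly convex case needs no estimate of its own. This is done in Section \ref{S:I}, where we also show that the exponent $\alpha-1$ can be almost doubled.
\item The remaining theorems of \cite{WP} follow from the same inequality in Sections \ref{S:II} and \ref{S:III}, with smaller constants in the constrained case.
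\end{itemize}

Several ingredients are borrowed. The Bregman term in the energy comes from \cite{WP}. In Theorems \ref{T:convex}, \ref{T:HBF} and \ref{T:affine} our energies agree with theirs up to scaling, and only the computation is shorter; in Theorem \ref{T:strong} the energy is different. The cancellation of the coupling by skew-symmetry is standard \cite{CW,HF25,WP}. Subtracting a quadratic from a strongly convex objective is also a known device \cite{ZSC,CLW}; here we apply it to the damping. The feasibility estimate in Section \ref{S:III} adapts an argument of He, Hu and Fang \cite{HHF}. No proof below relies on a cited result.

As in \cite{WP}, we assume throughout that $f$ and $g$ are twice continuously differentiable and that $\Lag$ has a saddle point $(x^*,y^*)$, which we fix. Solutions are $C^2$ curves on $[t_0,\infty)$, and all $\bigO$ bounds hold on this whole interval.

\section{Convergence Rates I: Vanishing Viscosity}\label{S:I}

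\subsection{The Gap and the Coupling}

The functions
\[
F_1(u)=\Lag(x^*+u,y^*)-\Lag(x^*,y^*),\qquad F_2(v)=\Lag(x^*,y^*)-\Lag(x^*,y^*+v)
\]
are convex and nonnegative, and vanish at $0$. On $\X\times\Y$, define
\[
F(u,v)=F_1(u)+F_2(v),\qquad H(u,v)=\beta_fF_1(u)+\beta_gF_2(v),\qquad q=\tfrac12\|\cdot\|^2 .
\]
With $\beta=\max(\beta_f,\beta_g)$, the function $\beta F-H$ is convex. We write $s=(x-x^*,y-y^*)$, so that $F(s)=\Lag(x,y^*)-\Lag(x^*,y)$ is the primal dual gap. In this notation, \eqref{AVD} reads
\begin{equation}\label{compact}
\ddot s+\tfrac{\alpha}{t}\dot s+\nabla^2H(s)\dot s+c\nabla F(s)=-\tfrac ca Kz,\qquad z=\dot s+as,
\end{equation}
where $a=\frac1{\theta t}$, $c=\gamma+\frac rt$ and $K(u,v)=(A^*v,-Au)$. Since $K$ is skew-symmetric, the right-hand side is orthogonal to $z$.

For a $C^2$ function $\phi$ with $\phi(0)=0$, put
\[
D_\phi(s)=\langle\nabla\phi(s),s\rangle-\phi(s).
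\]
This is linear in $\phi$, and nonnegative if $\phi$ is convex. Moreover, $D_q=q$ and $\ddt D_\phi(s)=\langle\nabla^2\phi(s)\dot s,s\rangle$.

\subsection{Energy Estimate}

Let $a$ and $c$ be any positive $C^1$ functions of time with $\dot c\le0$, and set $\kappa=-\dot a/a$. Let $m\ge0$, and let $G$ be a convex $C^2$ function with $G(0)=0$. Given a $C^2$ curve $s$, put $z=\dot s+as$ and
\begin{align*}
E&=q(z)+cF(s)+aD_G(s),\\
R&=\ddot s+(a+\kappa)\dot s+m\dot s+\nabla^2G(s)\dot s+c\nabla F(s).
\end{align*}
The three terms of $E$ are nonnegative.

\begin{lemma}\label{L:energy}
Suppose that, at a given time, $\lambda\le\min(a,2\kappa+m)$ and the function
\[
\Phi=cF-(\lambda-\kappa)G-am\,q
\]
is convex. Then $\dot E+\lambda E\le\langle R,z\rangle$ at that time.
\end{lemma}

\begin{proof}
Note that $\ddot s+(a+\kappa)\dot s=\dot z+\kappa z$. We pair each part of $R$ with $z$:
\begin{align*}
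\langle\dot z+\kappa z,z\rangle&=\ddt q(z)+2\kappa\,q(z),\\
\langle m\dot s,z\rangle&=m\big[q(z)+q(\dot s)-q(as)\big]\ \ge\ m\,q(z)-a^2m\,q(s),\\
\langle\nabla^2G(s)\dot s,z\rangle&\ge a\,\ddt D_G\ =\ \ddt(aD_G)+\kappa aD_G,\\
\langle c\nabla F(s),z\rangle&=c\,\ddt F+ac(F+D_F)\ \ge\ \ddt(cF)+acF+acD_F.
\end{align*}
The sum is
\begin{equation}\label{sum}
\langle R,z\rangle\ge\dot E+(2\kappa+m)\,q(z)+acF+a\big[cD_F+\kappa D_G-am\,q(s)\big].
\end{equation}
The bracket equals $D_\Phi+\lambda D_G\ge\lambda D_G$, so the right-hand side is at least $\dot E+\lambda E$.
\end{proof}

We also use the familiar fact that an average of a bounded function is bounded.

\begin{lemma}\label{L:average}
If $\dot u=k(w-u)$ on $[t_0,\infty)$, with $k\ge0$ continuous and $\|w\|\le M$, then $\|u\|\le\max(\|u(t_0)\|,M)$.
\end{lemma}

\begin{proof}
With $p(t)=\exp\int_{t_0}^tk$ we have $\ddt(pu)=\dot p\,w$, hence $p\|u\|\le\|u(t_0)\|+(p-1)M$.
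\end{proof}

\subsection{Convergence in the Convex Case}

For the rest of this section, $(x,y)$ solves \eqref{AVD} with
\begin{equation}\label{param}
\alpha\ge3,\qquad\beta_f,\beta_g,\gamma>0,\qquad r\ge\max(\beta_f,\beta_g),\qquad\theta=\tfrac1{\alpha-1}.
\end{equation}
We take $a=\frac{\alpha-1}{t}$, $c=\gamma+\frac rt$ and $G=H-mq$, with $m$ to be chosen. Then $\kappa=\frac1t$, and \eqref{split} shows that $R$ is the left-hand side of \eqref{compact}. Thus $\langle R,z\rangle=0$, whatever the value of $m$.

\begin{theorem}[{\cite[Theorem 7]{WP}}]\label{T:convex}
Under \eqref{param}, every solution of \eqref{AVD} satisfies:
\begin{enumerate}[label=(\roman*)]
\item $(x,y)$ is bounded;
\item $\|\dot x(t)\|^2+\|\dot y(t)\|^2=\bigO(t^{-2})$;
\item $\Lag(x(t),y^*)-\Lag(x^*,y(t))=\bigO(t^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=0$ and $\lambda=\frac2t\le a$. The function $\Phi=cF-\frac1tH$ is convex because $c\ge\frac\beta t$. By Lemma \ref{L:energy}, $t^2E$ is nonincreasing. This gives (iii), and shows that $z/a$ is bounded. Since $\dot s=a(z/a-s)$, Lemma \ref{L:average} gives (i), and the same identity then gives (ii).
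\end{proof}

\subsection{Adaptivity to Strong Convexity}

When $f$ and $g$ are strongly convex with parameters $\mu_f,\mu_g>0$, we write $\mu=\min(\mu_f,\mu_g)$. Then $F-\mu q$ is convex and nonnegative.

\begin{theorem}[{\cite[Theorem 12]{WP}}]\label{T:strong}
Let $f$ and $g$ be strongly convex. Under \eqref{param}, every solution of \eqref{AVD} satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\|x(t)-x^*\|^2+\|y(t)-y^*\|^2=\bigO(t^{-(\alpha-1)})$;
\item $\|\dot x(t)\|^2+\|\dot y(t)\|^2=\bigO(t^{-(\alpha-1)})$;
\item $\Lag(x(t),y^*)-\Lag(x^*,y(t))=\bigO(t^{-(\alpha-1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $m=\min(\beta_f\mu_f,\beta_g\mu_g)$, so that $G$ is convex, and $\lambda=a$. For
\[
t\ge T:=\max\left(t_0,\tfrac{\alpha-3}{m},\tfrac{(\alpha-2)\beta}{\gamma}\right)
\]
we have $a\le2\kappa+m$ and $c\ge a\beta$, so $\Phi=(cF-aH)+\kappa G$ is convex. By Lemma \ref{L:energy}, $t^{\alpha-1}E$ is nonincreasing on $[T,\infty)$, hence bounded on $[t_0,\infty)$. Now $\gamma\mu\,q(s)\le\gamma F(s)\le E$ gives (i) and (iii), while $q(z)\le E$ and $\dot s=z-as$ give (ii).
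\end{proof}

\begin{remark}
Item (i) is stated in \cite{WP} with the weaker bound $\bigO(t^{-(\alpha-2)})$. Our constants are explicit. Let $E_0$ denote the energy for $m=0$. Then $E\le E_0$ and $t^2E_0$ is nonincreasing, so
\[
\Lag(x(t),y^*)-\Lag(x^*,y(t))\le\frac{t_0^2E_0(t_0)}{t(\gamma t+r)}\,\min\Big(1,\frac Tt\Big)^{\alpha-3}\qquad\text{for all }t\ge t_0 .
\]
\end{remark}

This completes the proof of the main result of \cite{WP}. Keeping the term $cD_F$ in \eqref{sum} gives the following improvement, which is not used later.

\begin{proposition}\label{P:double}
The three quantities in Theorem \ref{T:strong} are $\bigO(t^{-\sigma(\alpha-1)})$ for every $\sigma<2$.
\end{proposition}

\begin{proof}
We keep $m$, $G$ and $E$ from the last proof. We know that $s(t)\to0$. By Taylor's formula, both $F(s)$ and $D_F(s)$ equal $\frac12\langle\nabla^2F(0)s,s\rangle+o(\|s\|^2)$. As $F\ge\mu q$, it follows that $D_F=(1+o(1))F$ as $t\to\infty$. Also $0\le D_G\le\beta D_F$, because $G$ and $\beta F-G$ are convex. Since $a\to0$ and $c\ge\gamma$, the terms $aD_G$ and $am\,q(s)$ are $o(cF)$. The definition of $E$ and \eqref{sum} therefore give
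\[
E=q(z)+(1+o(1))\,cF,\qquad\dot E+m\,q(z)+(2+o(1))\,acF\le0 .
\]
Hence $\dot E+\sigma aE\le0$ for large $t$, and $t^{\sigma(\alpha-1)}E$ is bounded. We conclude as in Theorem \ref{T:strong}.
\end{proof}

\section{Convergence Rates II: Constant Viscosity}\label{S:II}

For known $\mu_f$ and $\mu_g$, the system proposed in \cite{WP} is
\begin{equation}\label{HBF}\tag{PD-HBF-H}
\left\{
\begin{aligned}
\ddot x+\alpha\dot x+\beta_f\nabla^2f(x)\dot x+\gamma\nabla_x\Lag(x,y+\theta\dot y)&=0,\\
\ddot y+\alpha\dot y+\beta_g\nabla^2g(y)\dot y-\gamma\nabla_y\Lag(x+\theta\dot x,y)&=0,
\end{aligned}
\right.
\end{equation}
for $t\ge t_0\ge0$. Here the friction $m\dot s$ is supplied by the viscosity.

\begin{theorem}[{\cite[Theorem 15]{WP}}]\label{T:HBF}
Let $f$ and $g$ be strongly convex, and let
\[
\beta_f,\beta_g,\gamma_0>0,\qquad0<\alpha\le2\sqrt{\mu\gamma_0},\qquad\gamma=\gamma_0+\tfrac\alpha2\max(\beta_f,\beta_g),\qquad\theta=\tfrac2\alpha .
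\]
Along every solution of \eqref{HBF}, $\|s\|^2$, $\|\dot s\|^2$ and the gap $F(s)$ are $\bigO(e^{-\alpha t/2})$.
\end{theorem}

\begin{proof}
Take $a=m=\lambda=\frac\alpha2$, $c=\gamma$ and $G=H$. Then $\kappa=0$, and the system reads $R=-\frac caKz$. The function $\Phi=a(\beta F-H)+(\gamma_0F-a^2q)$ is convex because $a^2\le\mu\gamma_0$. By Lemma \ref{L:energy}, $e^{at}E$ is nonincreasing, and we conclude as in Theorem \ref{T:strong}.
\end{proof}

\section{Convergence Rates III: Affine Constraints}\label{S:III}

\subsection{The Augmented Lagrangian}

To minimize $f$ subject to $Ax=b$, the authors of \cite{WP} use \eqref{AVD} for
\[
\Lag_\rho(x,y)=f(x)+\langle y,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2,\qquad\rho>0 .
\]
That is, $f$ is replaced by $f+\frac\rho2\|A\cdot-b\|^2$, while $g=\langle b,\cdot\rangle$ and $\beta_f=\beta_g=\beta$. The saddle point satisfies $Ax^*=b$ and $\nabla f(x^*)+A^*y^*=0$. Hence $F(s)=\Lag_\rho(x,y^*)-\Lag_\rho(x^*,y^*)$ and $H=\beta F$. The parameter $\theta$ now ranges over an interval. Put $\xi=\frac1\theta$, $\eta=\xi(\alpha-1-\xi)$, $P(t)=t(\gamma t+r)$ and
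\begin{align*}
W&=\tfrac12\|t\dot s+\xi s\|^2+\tfrac\eta2\|s\|^2+PF(s)+\beta\xi t\,D_F(s),\\
C_0&=2W(t_0)+\xi^2+\eta+P(t_0)\|Ax(t_0)-b\| .
\end{align*}
These are the energy and the constant of \cite[Section 4]{WP}.

\subsection{Convergence Analysis}

\begin{theorem}[{\cite[Theorems 20 and 25]{WP}}]\label{T:affine}
Let $\alpha\ge3$, $\gamma>0$, $r\ge\beta>0$ and $\frac1{\alpha-1}\le\theta\le\frac12$. Every solution of the system above satisfies, for $t\ge t_0$:
\begin{enumerate}[label=(\roman*)]
\item $(x,y)$ is bounded, and $\|\dot x(t)\|^2+\|\dot y(t)\|^2=\bigO(t^{-2})$;
\item $0\le\Lag_\rho(x(t),y^*)-\Lag_\rho(x^*,y^*)\le\dfrac{C_0}{2P(t)}$;
\item $\|Ax(t)-b\|\le\dfrac{C_0}{P(t)}$;
\item $-\dfrac{C_0\|y^*\|}{P(t)}\le f(x(t))-f(x^*)\le\dfrac{C_0\left(\frac12+\|y^*\|\right)}{P(t)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $a=\frac\xi t$, $c=\gamma+\frac rt$, $m=0$, $G=H$ and $\lambda=\frac2t$. Since $\xi\ge2$, Lemma \ref{L:energy} applies as in Theorem \ref{T:convex}. This time \eqref{compact} gives $R=-\frac{\eta}{\xi t}\dot s-\frac caKz$, with $\eta\ge0$, so
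\[
\ddt(t^2E)\le t^2\langle R,z\rangle\le-\eta\,\ddt q(s).
\]
Thus $W=t^2E+\eta\,q(s)$ is nonincreasing. This gives (ii), and (i) follows as in Theorem \ref{T:convex}.

For (iii) we use the dual equation, following \cite[proof of Theorem 2]{HHF}. Put
\[
h=P\,(Ax-b),\qquad w=\xi\big(t\dot y+(\alpha-1)(y-y^*)\big).
\]
As $w$ is the $\Y$-component of $\xi tz+\eta s$, Young's inequality gives
\[
\|w\|\le\tfrac12\big(\|tz\|^2+\xi^2\big)+\tfrac\eta2\big(\|s\|^2+1\big)\le M:=W(t_0)+\tfrac12(\xi^2+\eta).
\]
The dual equation reads
\[
\dot w=PA\dot x+ah=\dot h+kh,\qquad k=a-\frac{\dot P}{P}=\frac{\xi-2}{t}-\frac{\dot c}{c}\ge0 .
\]
So $u=w-h$ solves $\dot u=k(w-u)$, and Lemma \ref{L:average} gives $\|u\|\le M+\|h(t_0)\|$. Therefore $\|h\|\le2M+\|h(t_0)\|=C_0$, which is (iii).

Finally, the convexity of $f$ and the optimality conditions give
\[
0\le f(x)-f(x^*)+\langle y^*,Ax-b\rangle\le F(s),
\]
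so (iv) follows from (ii) and (iii).
\end{proof}

\begin{remark}
Items (ii) and (iii) bound the sum of the gap and the feasibility error by $\frac{3C_0}{2P}$, where \cite{WP} has $\frac{2C_0}{P}$. In (iv), the numerators in \cite{WP} are $2C_0\|y^*\|$ and $2C_0(1+\|y^*\|)$.
\end{remark}

\section{Conclusions}

Separating a constant friction from the Hessian-driven damping puts the systems of \cite{WP} under one energy inequality. Each of their convergence theorems then follows from a choice of $m$ and $\lambda$ for which $cF-(\lambda-\kappa)G-am\,q$ is convex, together with an elementary averaging bound. For \eqref{AVD} with strongly convex data, the inequality gives every exponent below $2(\alpha-1)$. We have not determined whether the exponent $2(\alpha-1)$ itself holds for all $C^2$ data.

\end{document}
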